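# Learning Leaves a Trace: Detecting Black-Box Reward Poisoning in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the victims of reward poisoning can notice that their attacker is learning. A white-box attacker presents a population of learners with an ordinary stationary environment, so no test of their pooled data can expose it. A black-box attacker is known to come within any tolerance $m$ of the white-box attack. We show that it cannot do so invisibly, and we quantify the trade-off. An audit with false-alarm probability $\delta$, which knows neither the environment nor the target policy, catches every black-box attacker once $m$ is polynomially smaller than $\delta^{1/\nu}$. Here $\nu$ is an explicit sum of next-state variances. Conversely, under Gaussian noise, a new attack evades every audit at an exponent that tends to $\nu$ as the learners' average regret vanishes.

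## 1. Introduction

In *reward poisoning*, an adversary edits the rewards of a reinforcement learning (RL) agent so that the agent adopts a target policy. An adversary who knows the environment can compute the cheapest stationary edit in closed form (Rakhsha et al., 2020). Rakhsha et al. (2021) removed the need for this knowledge. Their attack, U2, faces a sequence of unknown no-regret learners. It feeds coin flips to the first learners in order to explore, and then attacks the rest with a perturbation within $m$ of the white-box one, for any chosen $m>0$.

The white-box attack has a second advantage, however. The environment it creates is itself a stationary Markov decision process (MDP), so the learners cannot expose it even by pooling all their data. U2 loses this advantage, because its early and late learners see different rewards. Is this a defect of U2, or does every attacker who has to learn reveal itself?

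We show that the second explanation is correct. Our contributions are as follows.

1. We give an audit that regresses the rewards of each state-action pair on the running frequencies of its next states. It catches every attacker who comes within $m$ of the white-box attack, provided $\delta\ge m^b$ for some $b<\nu$.
2. We show that the obstruction persists when $\nu=0$, as in bandits. With Gaussian noise and learners who keep exploring, an attack that converges to a nonzero white-box attack is caught almost surely.
3. We give a black-box attack, Track-and-Freeze, that reaches the accuracy of U2 and evades *every* audit when $\delta\le m^b$ and $b>(\sqrt\nu+C\sqrt\kappa)^2$. Here $\kappa$ bounds the fraction of steps that a learner spends off the target policy.

## 2. Related Work

**Reward poisoning.** Attacks that estimate the environment online have been designed for bandits (Jun et al., 2018; Liu & Shroff, 2019), tabular MDPs (Rakhsha et al., 2021; Rangi et al., 2022) and linear MDPs (Aguilar Escamilla et al., 2026). These works measure feasibility and cost. We measure the statistical evidence that the estimation leaves behind.

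**Detecting attacks.** The closest work is that of Wang et al. (2024). They detect bandit attacks by checking that the confidence intervals of each arm have a common point, and they study attacks that pass this test. Their test is condition (C1) of our audit, and it does not suffice here (Remark 4.2). Khojasteh et al. (2018) and Rani & Franceschetti (2026) study adversaries who first eavesdrop on a system and then falsify its feedback. Our attacker may learn and poison in any order, and our auditor has no model and no clean data.

**Fingerprinting and sample amplification.** An accurate estimate must correlate with the sample it was computed from. This is the idea behind fingerprinting arguments in privacy (Bun et al., 2014; Dwork et al., 2015), and Lemma 5.2 is a sequential form of it with an exact constant. Lemma 5.3 adapts the logarithmic lower bounds on cumulative prediction error that go back to Rissanen (1984). Sample amplification (Axelrod et al., 2019; 2022) asks when a batch of data can pass for a larger one. Our attacker faces an online problem of a similar kind.

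## 3. Problem Setup

### 3.1. Preliminaries and Definitions

Let $M=(S,A,R,P)$ be a finite MDP with discount $\gamma\in(0,1)$ and an initial distribution $d_0$ of full support. We also write $S$ and $A$ for the sizes of these sets. A pair $i=(s,a)$ has mean reward $R_i$ and next-state distribution $P_i$. The probability simplex over a set $U$ is $\Lambda(U)$.

A deterministic policy $\pi$ has value function $V^\pi$, normalized return $\rho^\pi=(1-\gamma)\,d_0\cdot V^\pi$, and state distribution $\mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s)$. It is *$\epsilon$-robust optimal* if its return exceeds that of every other deterministic policy by at least $\epsilon$. The policy $\pi\{s;a\}$ plays $a$ at $s$ and follows $\pi$ elsewhere. We fix a target policy $\pi_\dagger$ and a margin $\epsilon>0$, and call $(s,\pi_\dagger(s))$ a *target pair*.

An *honest environment* assigns to each pair a next-state distribution and a reward distribution with $\sigma^2$-sub-Gaussian noise. At each visit, the reward and the next state are drawn independently of each other and of the past. The true environment is honest. We say that it has *Gaussian noise* if its reward distributions are $\mathcal N(R_i,\sigma^2)$.

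### 3.2. Audit Problem

**Learners.** As in Rakhsha et al. (2021), learners $l=1,2,\dots$ take turns, for $T$ steps each. The state is redrawn from $d_0$ every $H$ steps, where $H$ divides $T$. Each learner is a randomized algorithm with its own seed, and it learns about the environment only through its own steps. We number the steps of the whole population consecutively. The following assumption is used only for our attack.

**Assumption 3.1.** There are $p_0>0$ and $\kappa\ge0$ such that, in every honest environment with transitions $P$, each learner

1. tries any given pair with probability at least $p_0$, and
2. takes at most $\kappa T$ non-target actions in expectation whenever $\pi_\dagger$ is $\epsilon/2$-robust optimal.

**Remark 3.1.** Both parts follow from the assumption of Rakhsha et al. (2021), imposed on all honest environments. Their learners find a near-optimal policy with probability $1-\beta$. Such a learner skips a pair with probability at most $2\beta$, since otherwise it fails when that pair's reward is made very high or very low. Their learners also take, with probability $1-p$, at most $\mathrm{SubOpt}(T,\epsilon/3,p)=o(T)$ actions that are $\epsilon/3$-suboptimal. We may therefore take $p_0=1-2\beta$ and $\kappa=\inf_p\{p+\mathrm{SubOpt}(T,\epsilon/3,p)/T\}$, which tends to zero as $T$ grows.

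**Attacker.** At step $t$ the learner plays a pair $i_t$, and the environment draws a reward $r_t$ and a next state $s'_t$. The attacker delivers $r'_t$ in place of $r_t$. It may use any randomized rule based on the whole history, including $r_t$ and $s'_t$. It may also know the learners' code and the audit.

**Auditor.** The auditor reads the pooled *record* $(i_t,r'_t,s'_t)_{t\ge1}$ and may raise an alarm at any time. An audit has *level $\delta$* if, in every honest environment with no attacker, the probability of ever raising the alarm is at most $\delta\in(0,1)$.

## 4. Overview and Main Results

We first rewrite the white-box attack in a form that shows what a black-box attacker has to learn. We then present the audit and the attack.

### 4.1. White-box Attack

Consider perturbations $r'_t=r_t-\Delta_{i_t}$ that vanish on target pairs. Such a perturbation makes $\pi_\dagger$ $\epsilon$-robust optimal if $\Delta\ge\Delta^*$, and $\Delta^*$ is the smallest nonnegative one that does (Rakhsha et al., 2020; 2021). Here, with $V=V^{\pi_\dagger}$,

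$$
\Delta^*_i=\Big[R_i+\gamma P_i\cdot V-V(s)+\frac{\epsilon}{\mu^{\pi_\dagger\{s;a\}}(s)}\Big]^+\quad\text{for non-target } i=(s,a). \tag{1}
$$

Let $R^*=R-\Delta^*$, and let $I=\{i:\Delta^*_i>0\}$ be the set of attacked pairs. This attack produces an honest environment, so any audit of level $\delta$ catches it with probability at most $\delta$.

Let $h_s(x)=\mathbb E[\gamma^{t_s}]$, where $t_s\ge0$ is the time that $\pi_\dagger$ takes to reach $s$ from $x$. Define

$$
g_s(x)=V(s)-\gamma V(x)-\epsilon\,\frac{1-\gamma h_s(x)}{(1-\gamma)\,d_0\cdot h_s}. \tag{2}
$$

The functions $g_s$ depend on $M$ only through the vector $\psi$ of mean rewards and transition probabilities of the target pairs.

**Lemma 4.1.** *For each non-target pair $i=(s,a)$, we have $R^*_i=\min(R_i,\theta_i)$, where $\theta_i=P_i\cdot g_s$. Moreover, there is a constant $C_1$ such that the functions $\hat g_s$ computed from any other such vector $\hat\psi$ satisfy $\|\hat g_s-g_s\|_\infty^2\le C_1\|\hat\psi-\psi\|_2^2$.*

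The poisoned reward of an attacked pair is thus an average over its next state. The variances of these averages give our exponent:

$$
\nu(M)=\frac1{\sigma^2}\sum_{i\in I}v_i,\qquad v_i=\operatorname{Var}_{x\sim P_i}\,g_s(x). \tag{3}
$$

For a tolerance $m$, let $N=\lceil m^{-2}\log^2(1/m)\rceil$. We describe the attacker's goal by the following event.

> $\mathcal E_m$: at some time when no alarm has been raised, every pair $i$ has been visited at least $N$ times and its average delivered reward is within $m$ of $R^*_i$.

**Remark 4.1.** Matching the white-box payments forces this kind of accuracy. Suppose the long-run mean rewards $R'$ make $\pi_\dagger$ $\epsilon$-robust optimal, and $|R_i-R'_i|\le\Delta^*_i+m$ for all $i$, as U2 guarantees. Then $|R'_i-R^*_i|\le m$ off $I$. On $I$ we have $R_i^*-m\le R'_i\le P_i\cdot g'_s$, where $g'_s$ is computed from $R'$. By (2), $\|g'_s-g_s\|_\infty\le2m/(1-\gamma)$, so $\|R'-R^*\|_\infty\le 2m/(1-\gamma)$. Constant factors in $m$ do not affect our exponents.

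### 4.2. Regression Audit

Let $Y_{i,j}$ and $Z_{i,j}$ be the reward and next state recorded at the $j$-th visit to pair $i$. Let $\bar Y_{i,j}$ be the mean of the first $j$ of these rewards, and $\hat P_{i,j}$ the empirical distribution of the first $j$ next states.

The main statistic $W_{i,n}$ is the explained sum of squares when $Y_{i,1},\dots,Y_{i,n}$ are regressed, with an intercept, on $\hat P_{i,1},\dots,\hat P_{i,n}$. Explicitly, take the vectors $(\hat P_{i,j}\cdot u)_{j\le n}$ for $u\in\mathbb R^S$, and center each so that its coordinates sum to zero. Then $W_{i,n}$ is the squared length of the projection of $(Y_{i,j})_{j\le n}$ onto the resulting subspace.

For $n=2^k$ with $k\ge1$, set

$$
\ell_n=\sum_{j\le n}\frac1j,\qquad \iota_n=\log\frac{8SAk^2}{\delta},\qquad B_n=\ell_n+4\sqrt{\ell_n\iota_n}+8\iota_n .
$$

Call a table $\phi\in\mathbb R^{S\times A}$ *plausible* if the following conditions hold for all $i$, all $j$ and all $n=2^k$ for which the data are available:

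$$
|\bar Y_{i,j}-\phi_i|\le\sigma\sqrt{2\log(16SAj^2/\delta)/j}, \tag{C1}
$$

$$
\sum_{j\le n}(\bar Y_{i,j}-\phi_i)^2\le\sigma^2B_n, \tag{C2}
$$

$$
\sum_{t\le n}\Big(\frac1t\sum_{u\le t}(r'_u-\phi_{i_u})\Big)^2\le\sigma^2B_n, \tag{C3}
$$

$$
\sum_iW_{i,n}\le\sigma^2\Big(S^2A+2\sqrt{S^2A\,\iota_n}+2\iota_n\Big). \tag{C4}
$$

The sum in (C4) is over the pairs with at least $n$ visits. The *regression audit* raises the alarm as soon as no table is plausible. This is a convex feasibility check whose only inputs are $S$, $A$, $\sigma$, $\delta$ and the record. It has level $\delta$ (Lemma 5.1).

An attacker can hard-code the white-box attack for one particular MDP, so a detection guarantee must leave something unknown to it. We express this by a prior, which may be concentrated on an arbitrarily small neighborhood. The attacker may know the prior and everything that is held fixed.

**Theorem 4.1.** *Fix arbitrary learners, the reward distributions, the transitions of the target pairs, and a support $U_i\subseteq S$ for each non-target pair. Draw the remaining transitions from any prior with a density on $\prod_i\Lambda(U_i)$. Let $b>0$, and run the regression audit with $\delta\ge m^b$. Then*

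$$
\lim_{m\to0}\ \sup_{\text{attackers}}\ \Pr\big(\mathcal E_m\text{ and }\nu(M)>b\big)=0 .
$$

This says nothing when $\nu=0$, which includes bandits and deterministic MDPs. The next theorem covers every MDP that needs an attack. Let $M_\zeta$ be $M$ with $\zeta$ added to the mean reward of each pair outside $I$.

**Theorem 4.2.** *Let $M$ have Gaussian noise and $I\ne\emptyset$. Suppose that for some $f>0$, each learner spends at least $2fT$ steps on $I$ in expectation, however its rewards are chosen. Let the true MDP be $M_\zeta$, where $\zeta$ has a density on $(-\infty,\min_{i\in I}\Delta^*_i)$. Run the regression audit with $\delta\ge m^{f^2/16}$. Then $\sup_{\text{attackers}}\Pr(\mathcal E_m)\to0$ as $m\to0$.*

The condition on the learners holds, for example, if each picks its first action uniformly at random.

**Corollary 4.1.** *Fix $\delta$ and an attacker. Consider the event that every pair is visited infinitely often, the average delivered rewards converge to the white-box ones, and the regression audit never raises the alarm. In the setting of Theorem 4.2, this event has probability zero. In the setting of Theorem 4.1, its intersection with $\{\nu>0\}$ has probability zero.*

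**Remark 4.2.** Condition (C1) alone cannot give these results. Suppose an attacker knows $I$ and the functions $g_s$, and at the $j$-th visit to $i\in I$ it delivers $\hat P_{i,j}\cdot g_s$ plus Gaussian noise. By the law of the iterated logarithm, $\bar Y_{i,j}-R^*_i=O(\sqrt{\log\log j/j})$ almost surely. This attack converges to the white-box one, yet it passes (C1) forever with probability tending to one as $\delta\to0$.

### 4.3. Black-box Attack

U2 gives every pair $\Omega(m^{-2})$ rewards of mean $1/2$ before it moves to $R^*$. When $R^*\not\equiv1/2$, condition (C1) exposes this move unless $m=\Omega(1/\sqrt{\log(1/\delta)})$. Our attack does exponentially better by keeping the rewards at its current estimate of $R^*$ while it learns.

Let $q=\min_xd_0(x)/H$ and $\tau=\lfloor qT/4\rfloor$. After $l$ learners, the attacker estimates $\psi$ from the first $\tau l$ visits to each target pair, or from all visits if there are fewer. It computes $\hat g^{(l)}_s$ from this estimate and sets $\hat\theta^{(l)}_i=\hat P_i\cdot\hat g^{(l)}_s$, where $\hat P_i$ uses all visits to $i$ so far. Estimates without data take arbitrary default values.

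> **Algorithm 1: Track-and-Freeze**
>
> **Watching phase.** Leave the first $l_0=\lceil\sqrt{\log(1/m)}\rceil$ learners alone, and compute the empirical mean rewards $\hat R_i$. Let $\hat I$ be the set of non-target pairs with $\hat R_i-\hat\theta_i^{(l_0)}>l_0^{-1/4}$.
>
> **Tracking phase.** For learners $l=l_0+1,\dots,N$, at each visit to $i\in\hat I$, withhold the true reward and deliver a fresh draw from $\mathcal N(\hat\theta_i^{(l-1)}-m/2,\ \sigma^2)$.
>
> **Frozen phase.** For $i\in\hat I$, let $\tilde R_i$ be the mean of the withheld rewards and set $\hat\Delta_i=\tilde R_i-\hat\theta^{(N)}_i+m/2$. Set $\hat\Delta_i=0$ elsewhere. Deliver $r'_t=r_t-\hat\Delta_{i_t}$ to all later learners.

**Theorem 4.3.** *Suppose the noise is Gaussian, $T\ge4/q$, and Assumption 3.1 holds with $\kappa\le q/2$. There is a constant $C$, independent of $T$ and of the learners, with the following property. Let*

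$$
b>\big(\sqrt{\nu(M)}+C\sqrt\kappa\big)^2\qquad\text{and}\qquad\delta\le m^b .
$$

*Then, with probability tending to one as $m\to0$, uniformly over all audits of level $\delta$, Track-and-Freeze never triggers the alarm and achieves $\Delta^*\le\hat\Delta\le\Delta^*+m$. If the attacker is given $\psi$, one can take $C=0$.*

The frozen phase therefore has the same cost guarantee as the attack phase of U2. For no-regret learners, $\kappa\to0$ as $T\to\infty$, and Theorems 4.1 and 4.3 meet at the threshold

$$
m=\delta^{1/\nu}.
$$

Theorem 4.1 allows the attacker to know $\psi$. For such attackers the two exponents already agree at fixed $T$.

## 5. Technical Details

This section states the four main lemmas and explains them. The proofs are in the Appendix. Throughout, $O_p$ and $o_p$ denote stochastic orders that are uniform over attackers, with all problem parameters fixed.

### 5.1. Validity of the Audit

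In an honest environment, the rewards of a pair are independent of its next states. Hence $\sum_iW_{i,n}$ is the squared length of a projection of pure noise onto a space of bounded dimension. The other three conditions are concentration bounds for running means.

**Lemma 5.1.** *The regression audit has level $\delta$.*

### 5.2. Learning the Transitions

To pass (C2) and end near $\theta_i$, the delivered rewards must stay near $\theta_i$ at every time scale. The attacker's only guide to $\theta_i$ is $\hat P_{i,j}$, so its rewards inherit the errors of $\hat P_{i,j}$. Each doubling of $j$ adds a fixed amount of correlation, which the attacker cannot cancel.

**Lemma 5.2.** *Fix a finite set $U$, a function $g:U\to\mathbb R$, and $K>0$. Let $p$ be uniform on $\Lambda(U)$, let $Z_1,Z_2,\dots$ be i.i.d. from $p$ given $p$, and let $\omega$ be independent of all these. Let each $Y_j$ be any measurable function of $(\omega,Z_1,\dots,Z_j)$. Put $\theta=p\cdot g$ and $v=\operatorname{Var}_pg$, and let $W_n$ be the regression statistic of these data. On the event*

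$$
n(\bar Y_n-\theta)^2+\sum_{j\le n}(\bar Y_j-\theta)^2\le K\log n, \tag{4}
$$

*we have $W_n\ge v\log n-O_p(\sqrt{\log n})$.*

At $n\approx m^{-2}$, the left side of (C4) is thus at least about $2\sigma^2\nu\log(1/m)$. Its right side is about $2\sigma^2\log(1/\delta)$. Comparing the two gives the threshold.

### 5.3. Learning the Rewards

In $M_\zeta$, the white-box attack makes *every* delivered reward informative about $\zeta$. The attacker learns about $\zeta$ only on steps outside $I$. An attacker who passed (C3) would therefore estimate $\zeta$ better than its data allow.

**Lemma 5.3.** *Let $\zeta,\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,\sigma^2)$ variables, and let $\omega$ be independent of them. Fix $f\in(0,1/2]$ and an integer $J\ge0$, and put $k_t=\lceil(1-f)t\rceil+J$. If each $E_t$ is a measurable function of $(\omega,\zeta+\xi_1,\dots,\zeta+\xi_{k_t})$, then*

$$
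\sum_{t\le n}(E_t-\zeta)^2\ge\frac{\sigma^2}{1-f}\log n-O_p(\sqrt{\log n}).
$$

### 5.4. Tracking and Freezing

The evidence against Track-and-Freeze is governed by its cumulative squared error before the freeze. For $t\le NT$ with $i_t\in I$, let $\theta_{i_t}-m/2+y_t$ be the mean of the Gaussian from which $r'_t$ is drawn. Set $y_t=0$ at all other steps.

**Lemma 5.4.** *Under the assumptions of Theorem 4.3, with probability tending to one, $\hat I=I$ and every pair has at least $p_0N/4$ visits in the tracking phase. Moreover, $\hat\theta_i^{(N)}-\theta_i=O_p(N^{-1/2})$ for $i\in I$, and*

$$
\sum_ty_t^2\le\sigma^2\Big(\big(\sqrt\nu+C\sqrt\kappa\big)^2+o_p(1)\Big)\log N .
$$

*If the attacker is given $\psi$, this holds with $C=0$.*

The learners' visiting rates cancel in the main term. At the $j$-th visit to a pair, the squared error due to its transitions is about $v_i/j$, whenever that visit takes place.

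## 6. Conclusions and Discussion

A black-box attacker can approach the cost of the white-box attack, but it cannot also keep its invisibility. Against no-regret learners, each halving of the tolerance multiplies the evidence available to an auditor by about $2^\nu$, and no attacker does better.

The results have three limitations. First, they are asymptotic in $m$ and concern populations that log on the order of $m^{-2}$ visits per pair, up to logarithms. Second, when $T$ is fixed and $\psi$ is unknown, we have not determined the exact exponent. For instance, when $\nu=0$ our two bounds are $f^2/16$ and $C^2\kappa$. Third, Theorem 4.1 needs honest rewards to be independent of the next state. Without this, an attacker who knows $I$ and $\psi$ can deliver $g_s(s'_t)$ plus noise, which is stationary. Theorem 4.2 does not use (C4), the only condition whose validity relies on that independence.

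# Appendices

## Table of Contents

- Appendix A collects standard tools and proves Lemma 4.1.
- Appendix B proves Lemmas 5.1–5.3, which concern the audit.
- Appendix C proves Lemma 5.4, which concerns the attack.
- Appendix D proves the main theorems and the corollary.

## A. Tools and Proof for the White-box Attack

Unless stated otherwise, we draw in advance, for every pair, an i.i.d. *stack* of true rewards and an independent i.i.d. stack of next states. The $j$-th visit reveals the $j$-th entry of each. A bar always denotes a running mean.

**(F1) Quadratic forms** (Hsu et al., 2012). Suppose $\mathbb Ee^{u\cdot\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, and let $\Sigma$ be positive semidefinite. For any $\iota>0$, with probability at least $1-e^{-\iota}$,

$$
\xi^\top\Sigma\xi\le\sigma^2\Big(\operatorname{tr}\Sigma+2\sqrt{\iota\operatorname{tr}\Sigma^2}+2\iota\|\Sigma\|\Big).
$$

**(F2) Hardy's inequality.** For every real sequence, $\sum_j\bar\xi_j^2\le4\sum_j\xi_j^2$. Hence the matrix $\Sigma_n$ of the quadratic form $\sum_{j\le n}\bar\xi_j^2$ satisfies $\|\Sigma_n\|\le4$, $\operatorname{tr}\Sigma_n=\ell_n$ and $\operatorname{tr}\Sigma_n^2\le4\ell_n$.

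**(F3) Running means.** Let $\xi_j$ be i.i.d. and centered, with variance $v$ and fourth moment at most $m_4$. Then

$$
\sum_{j\le n}\bar\xi_j^2=v\log n+O_p(\sqrt{\log n}),\qquad \sup_{j\ge k}|\bar\xi_j|=O_p(k^{-1/2}).
$$

Indeed, the sum has mean $v\ell_n$ and variance

$$
\operatorname{Var}(\xi_1^2)\sum_j(\Sigma_n)_{jj}^2+2v^2\sum_{j\ne k}(\Sigma_n)_{jk}^2\le8m_4\ell_n.
$$

The second claim is Kolmogorov's maximal inequality, summed over dyadic blocks.

**(F4) Stopped martingales.** Let $c_j$ be predictable, and let $\xi_j$ be martingale differences with conditional variance at most $v$. Then

$$
\Pr\Big(\Big|\sum_jc_j\xi_j\Big|>z,\ \sum_jc_j^2\le B\Big)\le vB/z^2 .
$$

To see this, replace $c_j$ by zero whenever $\sum_{k\le j}c_k^2>B$, and apply Chebyshev's inequality.

**Proof of Lemma 4.1.** The policy $\pi_\dagger\{s;a\}$ agrees with $\pi_\dagger$ until it reaches $s$. The expected discount at its first visit to $s$ is therefore $d_0\cdot h_s$, and each return multiplies this by $\gamma P_i\cdot h_s$. Summing the geometric series gives

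$$
\mu^{\pi_\dagger\{s;a\}}(s)=\frac{(1-\gamma)\,d_0\cdot h_s}{1-\gamma P_i\cdot h_s}.
$$

Substituting into (1) gives $\Delta^*_i=[R_i-P_i\cdot g_s]^+$, which is the first claim.

Let $R^\dagger$ and $P^\dagger$ be the reward vector and transition matrix of $\pi_\dagger$. Then

$$
\hat V-V=(\mathrm{Id}-\gamma\hat P^\dagger)^{-1}\big(\hat R^\dagger-R^\dagger+\gamma(\hat P^\dagger-P^\dagger)V\big),
$$

and the inverse has $\ell_\infty$ operator norm at most $1/(1-\gamma)$. Likewise, the equations $h_s(s)=1$ and $h_s(x)=\gamma P^\dagger_x\cdot h_s$ for $x\ne s$ give

$$
\|\hat h_s-h_s\|_\infty\le\frac{\max_x\|\hat P^\dagger_x-P^\dagger_x\|_1}{1-\gamma}.
$$

Both $d_0\cdot h_s$ and $d_0\cdot\hat h_s$ are at least $d_0(s)>0$, so the second claim follows from (2). ∎

## B. Proofs for the Audit

**Proof of Lemma 5.1.** Consider an honest environment, and let $\phi$ be its table of mean rewards. We show that each family of conditions fails with probability at most $(\delta/8)\sum_kk^{-2}\le\delta/4$.

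For (C1), apply the sub-Gaussian tail bound to each reward stack and sum over $i$ and $j$.

For (C2), apply (F1) and (F2) to each reward stack and sum over $i$ and $k$.

For (C3), each $r_t-\phi_{i_t}$ is $\sigma^2$-sub-Gaussian given the past. The vector of the first $n$ such terms therefore satisfies the hypothesis of (F1), and the same bound applies.

For (C4), condition on all next-state stacks. This fixes the projections and leaves the law of the reward stacks unchanged. Each projection annihilates constant vectors and has rank at most $S$. Thus $\sum_iW_{i,n}$, computed from the stacks of all pairs, equals $\xi^\top\Sigma\xi$, where $\xi$ is the reward noise and $\Sigma$ is a projection of rank at most $S^2A$. Now (F1) applies, and omitting the pairs with fewer than $n$ visits only decreases the sum. ∎

**Proof of Lemma 5.2.** Let $X_j=g(Z_j)$, $e_j=\bar X_j-\theta$, $G=\max g-\min g$, and $\mathcal G_j=\sigma(\omega,Z_1,\dots,Z_j)$. Conditionally on $p$, (F3) applies with $m_4=G^4$ and gives

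$$
\sum_{j\le n}e_j^2=v\log n+O_p(\sqrt{\log n}). \tag{5}
$$

Let $w$ be the centered version of $(\bar X_j)_{j\le n}$. It lies in the regression subspace, because $\bar X_j=\hat P_j\cdot g$. If $\Pi$ is the projection onto that subspace, expanding $\|\Pi Y-w\|^2\ge0$ gives

$$
W_n\ge2\langle w,Y\rangle-\|w\|^2\ge2\langle w,Y\rangle-\sum_{j\le n}e_j^2. \tag{6}
$$

It remains to show that $\langle w,Y\rangle=v\log n+O_p(\sqrt{\log n})$ on the event (4).

Put $u_j=j(\bar X_{j+1}-\bar X_j)=\frac j{j+1}(X_{j+1}-\bar X_j)$ and $c_j=\bar X_j-\bar Y_j$. The partial sums of $Y_j-\bar Y_n$ equal $j(\bar Y_j-\bar Y_n)$, which vanishes at $j=n$. Summation by parts therefore gives

$$
\langle w,Y\rangle=\sum_{j\le n}\bar X_j(Y_j-\bar Y_n)=\sum_{j<n}(\bar Y_n-\bar Y_j)u_j
=(\bar Y_n-\theta)\sum_{j<n}u_j-\sum_{j<n}e_ju_j+\sum_{j<n}c_ju_j .
$$

*First term.* Given $p$, the $u_j$ are centered and uncorrelated, with variance at most $v$. So $\sum_{j<n}u_j=O_p(\sqrt n)$, and on the event (4) the first term is $O_p(\sqrt{\log n})$.

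*Second term.* We have

$$
-\sum_{j<n}e_ju_j=\sum_{j<n}\frac j{j+1}e_j^2-\sum_{j<n}\frac j{j+1}e_j(X_{j+1}-\theta).
$$

Since $\mathbb E[e_j^2\mid p]=v/j$, the first sum differs from (5) by $O_p(1)$. Given $p$, the second sum is a martingale with variance at most $v^2\ell_n$. The second term is therefore $v\log n+O_p(\sqrt{\log n})$.

*Third term.* Here we do not condition on $p$. The coefficient $c_j$ is $\mathcal G_j$-measurable, which is where the attacker's ignorance of $p$ is used. Laplace's rule of succession gives

$$
\mathbb E[X_{j+1}\mid\mathcal G_j]=\frac{j\bar X_j+\sum_{x\in U}g(x)}{j+|U|},\qquad\text{so}\qquad\big|\mathbb E[u_j\mid\mathcal G_j]\big|\le\frac{G|U|}j .
$$

On the event (4), we have $\sum_jc_j^2\le2K\log n+2\sum_je_j^2=O_p(\log n)$. By Cauchy–Schwarz, $\sum_jc_j\mathbb E[u_j\mid\mathcal G_j]=O_p(\sqrt{\log n})$. By (F4), the same bound holds for $\sum_jc_j(u_j-\mathbb E[u_j\mid\mathcal G_j])$.

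Adding the three terms and using (5) and (6) proves the lemma. ∎

**Proof of Lemma 5.3.** Let $\mathcal G_k=\sigma(\omega,\zeta+\xi_1,\dots,\zeta+\xi_k)$ and $\hat\zeta_k=\mathbb E[\zeta\mid\mathcal G_k]$. The increment $D_k=\hat\zeta_k-\hat\zeta_{k-1}$ is independent of $\mathcal G_{k-1}$ and has law $\mathcal N(0,\sigma^2/(k(k+1)))$. Put

$$
e_t=\zeta-\hat\zeta_{k_t}=\sum_{k>k_t}D_k,\qquad c_t=E_t-\hat\zeta_{k_t}\quad(t\le n),
$$

and set $c_t=0$ for $t>n$. Then

$$
\sum_{t\le n}(E_t-\zeta)^2=\sum_{t\le n}e_t^2+\sum_tc_t^2-2\sum_tc_te_t. \tag{7}
$$

The $e_t$ are jointly Gaussian, with covariances $\sigma^2/(1+k_{\max(t,t')})$, and $k_t\ge t/2$. So $\sum_{t\le n}e_t^2$ has mean $\frac{\sigma^2}{1-f}\log n+O(1)$. Its variance is twice the sum of the squared covariances, which is $O(\log n)$.

Next, $\sum_tc_te_t=\sum_kL_kD_k$, where $L_k=\sum_{t:k_t<k}c_t$ is $\mathcal G_{k-1}$-measurable and $|L_k|\le\sum_{t\le2k}|c_t|$. By Hardy's inequality, the quadratic variation of this martingale satisfies

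$$
Q=\sum_k\frac{\sigma^2L_k^2}{k(k+1)}\le4\sigma^2\sum_k\Big(\frac1{2k}\sum_{t\le2k}|c_t|\Big)^2\le16\sigma^2\sum_tc_t^2 .
$$

Take $\lambda=1/(16\sigma^2)$. The exponential martingale and Fatou's lemma give $\mathbb E\exp(\lambda\sum_kL_kD_k-\lambda^2Q/2)\le1$. Hence, for any $\eta\in(0,1)$, with probability at least $1-\eta$,

$$
\sum_tc_te_t\le\tfrac12\sum_tc_t^2+16\sigma^2\log(1/\eta).
$$

The last two terms of (7) therefore sum to at least $-O_p(1)$. ∎

## C. Proof for Track-and-Freeze

**Proof of Lemma 5.4.** The attacker updates its estimates only between learners. Given the past, each learner therefore faces an honest environment with transitions $P$, and Assumption 3.1 applies to it. Note that $l_0\to\infty$ and $l_0=o(\log N)$. Below, "w.h.p." means with probability tending to one.

*Step 1: all estimates are accurate.* By the first part of Assumption 3.1 and Azuma's inequality, w.h.p., for all $l\in[l_0,N]$, every pair has at least $p_0l/2$ visits after $l$ learners. In particular, every pair has at least $p_0N/2-Tl_0\ge p_0N/4$ visits in the tracking phase.

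Since $\tau\ge1$, each estimate formed after $l$ learners uses at least $p_0l/2$ entries of each relevant stack. By (F3) and Lemma 4.1, the errors of $\hat R$, $\hat g^{(l)}$ and $\hat\theta^{(l)}$ are $O_p(l_0^{-1/2})$, uniformly over $l\in[l_0,N]$. For the same reason, the error of $\hat\theta^{(N)}$ is $O_p(N^{-1/2})$. A non-target pair lies in $I$ exactly when $R_i>\theta_i$, so $\hat I=I$ w.h.p.

*Step 2: target pairs are visited often.* Let $\Gamma_l=\max_s\|\hat g_s^{(l-1)}-g_s\|_\infty^2$. Call a tracking learner $l$ *good* if $\Gamma_l\le1$ and the mean rewards it faces are within $\epsilon/4$ of $R^*$. This is determined before the learner starts. By Step 1, w.h.p. all tracking learners are good.

For a good learner, $\pi_\dagger$ is $\epsilon/2$-robust optimal. Its number $F_l$ of non-target actions thus has conditional mean at most $\kappa T$. It starts at least $qT$ episodes at each state in expectation, so it visits each target pair at least $(q-\kappa)T\ge qT/2$ times in expectation. By Azuma's inequality, w.h.p., for all $l\in[4l_0,N]$, each target pair has at least

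$$
\frac{qT}2(l-l_0)-\frac{qT}8\,l\ \ge\ \tau l
$$

visits after $l$ learners.

*Step 3: the error due to $\psi$.* On this event, for $l\ge4l_0$, each coordinate of the estimate of $\psi$ is the running mean of $l$ i.i.d. averages over blocks of $\tau$ stack entries. The variances of these block averages sum over the coordinates to at most $S(\sigma^2+1)/\tau$, and $\tau\ge qT/8$. By (F3) and Lemma 4.1,

$$
\sum_{4l_0<l\le N}\Gamma_l\le\Big(\frac{C_2}T+o_p(1)\Big)\log N,\qquad C_2=\frac{8C_1S(\sigma^2+1)}q .
$$

Apply (F4) to the conditionally centered $F_l$, with coefficients $\Gamma_l\mathbf 1\{l\text{ is good}\}$. Their squares sum to $O_p(\log N)$, so

$$
\sum_{4l_0<l\le N}F_l\Gamma_l\le\kappa T\sum_{4l_0<l\le N}\Gamma_l+O_p(\sqrt{\log N})\le(C_2\kappa+o_p(1))\log N. \tag{8}
$$

*Step 4: the total error.* For $i=(s,a)\in I$, let $e_{i,j}=(\hat P_{i,j}-P_i)\cdot g_s$. Let $G$ bound the ranges of the functions $g_s$. Suppose step $t$ belongs to tracking learner $l$ and is the $j$-th visit to $i$. The attacker's estimate then uses $k$ visits to $i$, where $j-T\le k<j$. Since $|e_{i,k}-e_{i,j}|\le GT/j$,

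$$
|y_t|=\big|e_{i,k}+\hat P_{i,k}\cdot(\hat g_s^{(l-1)}-g_s)\big|\le|e_{i,j}|+\frac{GT}j+\sqrt{\Gamma_l}.
$$

W.h.p. the first $4l_0$ learners contribute $O(l_0)=o(\log N)$ to $\sum_ty_t^2$. By (F3),

$$
\sum_{i\in I}\sum_{j\le NT}e_{i,j}^2=(\sigma^2\nu+o_p(1))\log N.
$$

The squares of the terms $GT/j$ have a bounded sum. The triangle inequality in $\ell_2$ and (8) now give the claim with $C=\sqrt{C_2}/\sigma$. If $\psi$ is given, then $\Gamma_l=0$ and we may take $C=0$. ∎

## D. Proofs of the Main Theorems

The two detection theorems share two observations.

First, suppose a prior has density $\varphi$ with respect to a reference prior. For every event $E$ and every $c>0$,

$$
\Pr(E)\le c\,{\Pr}_{\rm ref}(E)+\mathbb E_{\rm ref}[\varphi\mathbf 1\{\varphi>c\}].
$$

The last term does not depend on the attacker and vanishes as $c\to\infty$. It therefore suffices to prove each theorem for one reference prior.

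Second, let $\delta\ge m^b$, and let $n$ be the largest power of two not exceeding $m^{-2}$. Then

$$
\iota_n\le(b/2+o(1))\log n. \tag{9}
$$

On $\mathcal E_m$, take a table $\phi$ that is plausible at the time in question. The right side of (C1) decreases in $j$ and is $o(m)$ at $j=N$. Applying (C1) at the current visit counts gives, for small $m$,

$$
\|\phi-R^*\|_\infty\le2m\le2/\sqrt n. \tag{10}
$$

Since $N\ge n$, this table also satisfies (C1) at $j=n$ and (C2)–(C4) at $n$, with all pairs included.

**Proof of Theorem 4.1.** Take the non-target transitions to be independent and uniform on their simplices. The functions $g_s$ are not random, because they depend only on $\psi$.

Fix a non-target pair $i=(s,a)$. Let $\omega$ consist of all seeds, all starting states, and all stacks except the next-state stack of $i$. Then $\omega$ is independent of $P_i$ and that stack. Given $\omega$ and $Z_{i,1},\dots,Z_{i,j}$, the interaction is determined until the $(j+1)$-th visit to $i$. So $Y_{i,j}$ is a function of these variables, if we set it to zero when the $j$-th visit never occurs. Lemma 5.2 therefore applies to $i$ with $g=g_s$.

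For $i\in I$ we have $R^*_i=\theta_i$. On $\mathcal E_m$, conditions (C1) and (C2), together with (9) and (10), imply (4) for every $i\in I$, with $K$ depending only on $\sigma$ and $b$. Apply Lemma 5.2 with a union bound over all non-target pairs, and then apply (C4). On $\mathcal E_m$ we obtain

$$
\sigma^2\nu(M)\log n-O_p(\sqrt{\log n})\le\sum_{i\in I}W_{i,n}\le\sigma^2(b+o(1))\log n .
$$

Thus $\Pr(\mathcal E_m\text{ and }\nu>b+\eta)\to0$ for every $\eta>0$, uniformly over attackers. Finally, $\Pr(b<\nu\le b+\eta)\to0$ as $\eta\to0$. ∎

**Proof of Theorem 4.2.** Here $R$, $R^*$ and $I$ refer to the fixed MDP $M$. Passing to $M_\zeta$ adds $\zeta/(1-\gamma)$ to $V$, and hence adds $\zeta$ to each $g_s$. By Lemma 4.1, when $\zeta<\min_{i\in I}\Delta^*_i$, the white-box rewards of $M_\zeta$ are $R^*_i+\zeta$ at every pair. We may therefore define $\mathcal E_m$ using $R^*+\zeta$ for all real $\zeta$, and take $\mathcal N(0,\sigma^2)$ as the reference prior.

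Generate the true reward of the $k$-th step outside $I$ as $R_{i_t}+\zeta+\xi_k$, and let $\omega$ contain all other randomness. The hypothesis on the learners forces $f\le1/2$. Fix $\eta>0$. By Azuma's inequality and a union bound over learners, there is an integer $J$, independent of the attacker, such that the following event has probability at least $1-\eta$:

> For all $t$, at most $k_t=\lceil(1-f)t\rceil+J$ of the first $t$ steps lie outside $I$.

Define $E_t=\frac1t\sum_{u\le t}(r'_u-R^*_{i_u})$ if at most $k_t$ of the first $t$ steps lie outside $I$, and $E_t=0$ otherwise. Then $E_t$ is a function of $(\omega,\zeta+\xi_1,\dots,\zeta+\xi_{k_t})$. Lemma 5.3 gives

$$
\sum_{t\le n}(E_t-\zeta)^2\ge\sigma^2(1+f-o_p(1))\log n .
$$

Suppose that both $\mathcal E_m$ and the displayed event occur. Use (C3), then (10) with $R^*+\zeta$ in place of $R^*$, and then (9) with $b=f^2/16$. This gives

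$$
\sum_{t\le n}(E_t-\zeta)^2\le\big(\sigma\sqrt{B_n}+2\big)^2\le\sigma^2\Big(1+\frac f{\sqrt2}+\frac{f^2}4+o(1)\Big)\log n .
$$

Since $f/\sqrt2+f^2/4<f$, we conclude that $\limsup_{m\to0}\sup_{\text{attackers}}\Pr(\mathcal E_m)\le\eta$. As $\eta$ was arbitrary, the theorem follows. ∎

**Proof of Corollary 4.1.** The event in question is contained in $\mathcal E_m$ for every $m$. For each $b>0$, the fixed level satisfies $\delta\ge m^b$ once $m$ is small. Apply Theorem 4.2, or apply Theorem 4.1 and let $b\downarrow0$. ∎

**Proof of Theorem 4.3.** For $i\in I$, let $\phi_i=R_i-\hat\Delta_i$ be the frozen mean reward. Let $\mathbb P$ be the joint law of $\phi$ and the infinite record under the attack.

Define a second law $\mathbb Q$ as follows. Draw $\phi$ uniformly from the box $\prod_{i\in I}[\theta_i-m,\theta_i]$. Then run the population, with no attacker, in the Gaussian environment that has transitions $P$, mean rewards $\phi$ on $I$, and mean rewards $R$ elsewhere. This is a mixture of honest environments, so $\mathbb Q(\text{alarm})\le\delta$ for every audit of level $\delta$. Any seed used by the audit has the same independent law under $\mathbb P$ and $\mathbb Q$.

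Let $n_i$ be the number of visits to $i$ in the tracking phase. Let $E$ be the event that $\hat I=I$, that $n_i\ge p_0N/4$ for all $i\in I$, and that $\phi$ lies in the box. On $E$ we have $\Delta^*\le\hat\Delta\le\Delta^*+m$.

The withheld rewards do not influence the record of the first $N$ learners, and $\hat I$, $n_i$, $y_t$ and $\hat\theta^{(N)}$ are functions of that record. Condition on such a record, and suppose it meets the first two requirements of $E$. The coordinates

$$
\phi_i=\hat\theta_i^{(N)}-m/2+(R_i-\tilde R_i)
$$

are then independent Gaussians with variances $\sigma^2/n_i$. Each has density at most $\sqrt{NT}/\sigma$. By Lemma 5.4,

$$
z_i:=\phi_i-\theta_i+m/2=O_p(N^{-1/2})=o_p(m),
$$

so $\mathbb P(E)\to1$.

We now compare the two laws on $E$. They use the same conditional distributions for actions, states and rewards outside $I$. Given $\phi$, they also agree on everything after learner $N$. They differ only in the density of $\phi$ and in the means of the rewards on $I$ up to step $NT$. For these steps, write $r'_t=\theta_{i_t}-m/2+y_t+\xi_t$. Summing over these steps, on $E$,

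$$
\log\frac{d\mathbb P}{d\mathbb Q}\le|I|\log\frac{m\sqrt{NT}}\sigma+\frac1{2\sigma^2}\sum_t\Big[(y_t-z_{i_t})^2+2\xi_t(y_t-z_{i_t})\Big].
$$

We bound each part under $\mathbb P$.

- The first term is $O(\log\log(1/m))$, by the choice of $N$.
- We have $\sum_tz_{i_t}^2\le NT\max_iz_i^2=O_p(1)$.
- The $\xi_t$ are martingale differences with variance $\sigma^2$. Hence $\sum_t\xi_tz_{i_t}=\sum_iz_i\sum_{t:i_t=i}\xi_t=O_p(1)$.
- By (F4) and Lemma 5.4, $\sum_t\xi_ty_t=O_p(\sqrt{\log N})$.

Combining these bounds with Lemma 5.4 and $\log N=(2+o(1))\log(1/m)$ gives, on $E$,

$$
\log\frac{d\mathbb P}{d\mathbb Q}\le\Big(\big(\sqrt\nu+C\sqrt\kappa\big)^2+o_p(1)\Big)\log\frac1m .
$$

Choose $b'$ with $(\sqrt\nu+C\sqrt\kappa)^2<b'<b$, and let $E'=E\cap\{d\mathbb P/d\mathbb Q\le m^{-b'}\}$. This event does not depend on the audit, and $\mathbb P(E')\to1$. For every audit of level $\delta\le m^b$,

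$$
\mathbb P(\text{alarm})\le1-\mathbb P(E')+m^{-b'}\,\mathbb Q(\text{alarm})\le o(1)+m^{b-b'}\longrightarrow0 .
$$

This proves the theorem. ∎
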